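\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Minimax Dimension--Budget Tradeoff for Online Regression\\ with Limited Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online prediction under square loss with $N$ experts whose advice lies in a known $d$-dimensional space. The learner may consult only $m\ge2$ experts per round. The main example is online sparse linear regression with a budget of observed features. For that problem, Foster, Kale, and Karloff (2016) proved a $\sqrt T$ regret bound on arbitrary data, but the optimal dependence on the dimension and the budget has remained open.

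For $2\le m\le d$, $N\ge d^2$ and every horizon $T$, we show that the minimax regret is
\[
\min\left\{T,\ \sqrt{\frac{d\,\tau\log N}{m}}+\frac{\tau}{m}\right\},
\qquad \tau=\min\left\{T,\ \frac{d^2}{m^2}\log N\right\},
\]
up to powers of $\log(dT)$. The upper bound holds with high probability against an adaptive adversary. Its proof absorbs all sampling errors into the curvature of the loss, while estimating only a tuned fraction of that curvature. For regression against $k$-sparse vectors with $b\ge2k\ge4$ observed features, it follows that the minimax regret over long horizons is
\[
\frac{d^2}{b^3}+\Big(\frac db\Big)^{3/2}
\]
up to a factor $O(k^4\log^5(dT))$. The two terms exchange dominance at $b=d^{1/3}$.
\end{abstract}

\section{Introduction}

In online sparse linear regression, a learner reads $b$ of the $d$ features of each example, predicts the label, and then sees the label and pays the square loss. Its total loss is compared with that of the best bounded $k$-sparse linear predictor. Kale \cite{kale14} formulated the problem. Foster, Kale, and Karloff \cite{fkk} proved expected regret $O\big(d^2(b-k)^{-2}\sqrt{kT\log d}\big)$ for $b\ge k+2$. With all features visible, the regret is $O(k\log(dT))$. We ask what the observation constraint really costs when no statistical assumption is made on the data, and how fast this cost falls as the budget grows.

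We answer the question in a more general game, which we call \emph{prediction with low-rank advice}. There is a set $\cW$ of $N$ experts. In round $t$, expert $w$ has a public vector $\phi_t(w)\in\R^d$ and gives the advice $z_t(w)=\ip{\phi_t(w)}{x_t}$, where $x_t$ is hidden. The learner selects at most $m$ experts, sees their advice, predicts $\hat y_t$, and sees $y_t$. The regret is
\[
R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in\cW}\sum_{t=1}^T(z_t(w)-y_t)^2 .
\]
In sparse regression, $\cW$ is a net of sparse vectors and one query costs $k$ features. The game also describes competing with $N$ routing rules, each of which mixes $d$ expensive models using weights that depend on a public context.

The answer is expressed by the functions
\begin{gather}
\Phi_{d,m}(T,L)=\min\Big\{T,\ \sqrt{dL\tau/m}+\tau/m\Big\},\qquad \tau=\min\{T,(d/m)^2L\},\label{eq:Phi}\\
\Psi_{d,m}=\frac{d^2}{m^3}+\Big(\frac dm\Big)^{3/2},\nonumber
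\end{gather}
where $L$ plays the role of $\log N$. A learner that linearizes the loss pays $\sqrt{dLT/m}$ for estimation, and $T/m$ for replacing a mixture of experts by $m$ samples. Formula \eqref{eq:Phi} says that this is optimal until time $(d/m)^2L$. After that time the learner can exploit correlations between directions, and the regret stays at $\Psi_{d,m}L$, up to logarithms.

\paragraph{Our contributions.}
\begin{enumerate}
\item We prove $R_T=O(\log^4(dT))\,\Phi_{d,m}(T,\log(3N/\delta))$ with probability $1-\delta$, for every $2\le m\le d$. The adversary may be adaptive, and the comparator is the best expert on the realized sequence.
\item For $N\ge d^2$ we prove the lower bound $\Omega(\Phi_{d,m}(T,\log N)/\log d)$. This determines the minimax regret in all four parameters up to powers of $\log(dT)$.
\item For sparse regression with any fixed $k\ge2$ and any budget $b\ge2k$, we determine the long-horizon minimax regret up to logarithms. It is $\Psi_{d,b}$. When the features are bounded coordinatewise, we determine it at every horizon. The polynomial dependence on $k$ is not resolved.
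\end{enumerate}

\paragraph{Proof overview.}
We start from Ye's analysis of strongly convex optimization with two-point feedback \cite{ye}. There, the predictable variance of the sampling error is proportional to a negative curvature term in the regret. An exponential supermartingale with a fixed parameter lets the two cancel. Concentration on the sphere keeps the squared size of the estimator linear in the dimension.

Three changes are needed in our game. First, the comparator set is not convex. Curvature comes instead from averaging sampled advice, which gains a multiple of the variance $V_t$ of the advice under the current weights. Every error must therefore be bounded by a multiple of $V_t$.

Second, there is no sphere to sample from, because only experts can be queried. We construct a distribution over queries whose estimator is bounded for every expert and has weighted second moment about $dV_t$.

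Third, curvature must itself be estimated, and this is costly. With $n=d/m$, the linear part of the loss can be estimated with second moment about $nV_t$, but the quadratic part has second moment about $n^2V_t$. We keep only a fraction $\rho$ of the quadratic part. With learning rate $\eta$, the errors cancel when
\[
\eta\,(n+\rho^2n^2)+1/m\ \lesssim\ \rho .
\]
The best choice, $\rho\approx\max\{1/m,n^{-1/2}\}$, gives $1/\eta\approx\Psi_{d,m}$.

The lower bound hides two features whose noises cancel. Two settings of its parameters produce the two terms of \eqref{eq:Phi}.

\paragraph{Related work.}
Regret of order $\sqrt T$ with limited access to features was obtained in \cite{zolghadr,fkk}. Foster et al.\ also showed that no polynomial-time learner achieves regret $\mathrm{poly}(d)T^{1-\Omega(1)}$ in general unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Our results are information-theoretic, and our learner takes time exponential in $k$. Kale, Karnin, Liang, and P\'al \cite{kklp} and Li, Liao, Xu, and Nie \cite{li} obtain polylogarithmic regret in polynomial time, assuming a realizable model and well-conditioned features. Cao et al.\ \cite{cao} recently gave minimax lower and upper bounds without regularity assumptions. In these three works, additional features are read after the prediction. We follow \cite{fkk}, where the whole budget is available for predicting.

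Seldin et al.\ \cite{seldin} studied limited advice from unstructured experts. The closest technical precursor is the work of Saad and Blanchard \cite{sb}, who proved regret $O((N/m)\log(N/\delta))$ for bounded exp-concave losses and $m\ge3$. From them we take the ideas of playing the midpoint of two sampled experts, centering the estimates at a played expert, and biasing the update by a second-order term. Their bound is linear in $N$, so it does not help for a net of sparse vectors.

Our weight update is a relative of Prod \cite{prod}. Products of independent estimates and rates of the form $\sqrt{dT/m}$ appear in attribute-efficient learning \cite{css,hk}. The term $T/m$ is the error in Maurey's sampling argument. Our query distribution combines optimal design \cite{kw}, familiar from linear bandits \cite{bck}, with leverage-score sampling \cite{cm} and the repeated removal of points of high leverage \cite{dv}. Shamir \cite{shamir} used a hidden correlated pair to prove lower bounds under information constraints.

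\section{Notation and Preliminaries}

\subsection{Notation}

The letters $c$ and $C$ denote positive absolute constants. Throughout, $T\ge2$ and $2\le m\le d$. We write $\ell_t(w)=(z_t(w)-y_t)^2$ for an expert's loss and $h_t=(\hat y_t-y_t)^2$ for the learner's loss. For a distribution $p$ and a function $f$ on $\cW$, put $\ip pf=\sum_wp(w)f(w)$.

\begin{assumption}\label{as:bounded}
For all $t$ and $w$, $|z_t(w)|\le1$ and $|y_t|\le1$.
\end{assumption}

\begin{assumption}\label{as:adv}
The adversary chooses $(\phi_t,x_t,y_t)$ knowing all earlier rounds, but before the learner draws its randomness for round $t$.
\end{assumption}

Let $\cF_{t-1}$ contain the earlier rounds and $(\phi_t,x_t,y_t)$. We write $\E_t$ and $\Var_t$ for the mean and variance given $\cF_{t-1}$. The learner maintains a distribution $p_t$ on $\cW$, and we set
\[
\bar z_t=\ip{p_t}{z_t},\qquad V_t=\ip{p_t}{(z_t-\bar z_t)^2}\le1 .
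\]
The \emph{minimax regret} is the infimum over learners of the supremum of $\E R_T$ over fixed sequences.

The function $\Phi$ is nondecreasing in $T$ and in $L$, and $\Phi_{d,m}(\beta T,\beta L)=\beta\Phi_{d,m}(T,L)$ for $\beta>0$. These facts and \eqref{eq:Phi} give, for $\beta\ge1$,
\begin{equation}\label{eq:scale}
\max\{\Phi_{d,m}(\beta T,L),\Phi_{d,m}(T,\beta L)\}\le\beta\Phi_{d,m}(T,L),\qquad
\Phi_{d,m/\beta}(T,L)\le\beta^3\Phi_{d,m}(T,L).
\end{equation}
Moreover, $\Phi_{d,m}(T,L)\le\Psi_{d,m}L$ always, and $\Phi_{d,m}(T,L)\ge\Psi_{d,m}L/2$ when $T\ge(d/m)^2L$.

\subsection{Preliminaries}

The following lemma replaces sampling from the sphere. It is proved in Appendix~\ref{app:design}.

\begin{lemma}[Query design]\label{lem:design}
Let $p$ be a distribution with full support on $\cW$. Let $\cE$ be a linear space of functions on $\cW$ of dimension at most $D$, where $D\ge1$, and put $\Lambda=4D(\lceil\log_2T\rceil+1)$. There are a distribution $q$ on $\cW$ and a function $\kappa:\cW^2\to\R$, determined by $(p,\cE,D,T)$, such that for $A\sim q$ and every $f\in\cE$, the estimate $\hat f(w)=\kappa(w,A)f(A)$ satisfies:
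\begin{enumerate}
\item[(i)] $\E\hat f(w)=f(w)$ for all $w$;
\item[(ii)] $|\kappa(w,A)|\le\Lambda$ and $\E\,\kappa(w,A)^2\le\Lambda$ for all $w$;
\item[(iii)] $\E\ip p{\hat f^2}\le\Lambda\big(\ip p{f^2}+\|f\|_\infty^2/T\big)$.
\end{enumerate}
\end{lemma}

\paragraph{Algorithm 1.}
Start with the uniform distribution $p_1$. In round $t$, form a prediction $\hat y_t$ and a function $g_t:\cW\to\R$ by one of the two rules below, with all draws independent. Then update
\begin{equation}\label{eq:update}
p_{t+1}(w)=\frac{p_t(w)}{Z_t\,(1+\eta g_t(w))},\qquad Z_t=\sum_{w}\frac{p_t(w)}{1+\eta g_t(w)} .
\end{equation}
Our choices of $\eta$ will ensure $|\eta g_t|\le1/2$, so $p_t$ keeps full support.

\medskip\noindent\emph{Two-query rule (used when $m<12$).}
Apply Lemma~\ref{lem:design} to $p_t$ and the polynomials of degree at most two in $\phi_t(w)$, with $D=(d+1)(d+2)/2$. Draw $I\sim p_t$ and toss a fair coin.
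\begin{itemize}
\item On heads, draw $I'\sim p_t$ and query $I,I'$. Predict $(z_t(I)+z_t(I'))/2$ and set $g_t=0$.
\item On tails, draw $A\sim q$ and query $I,A$. Predict $z_t(I)$ and set $g_t(w)=2\kappa(w,A)(\ell_t(A)-\ell_t(I))$.
\end{itemize}

\noindent\emph{Batch rule with curvature $\rho\in[0,1]$ (used when $m\ge12$).}
Apply Lemma~\ref{lem:design} to $p_t$ and the affine functions of $\phi_t(w)$, with $D=d+1$. Put
\[
M=\lfloor m/3\rfloor,\qquad \lambda=\log(20\Lambda^2T),\qquad s=1+\Lambda\lambda/M,\qquad B=16s(1+\rho s).
\]
Draw and query $I_1,\dots,I_M\sim p_t$ and $A_1,\dots,A_{2M}\sim q$. Predict $\hat y_t=\frac1M\sum_iz_t(I_i)$. With $f=z_t-\hat y_t$ and $r=\hat y_t-y_t$, form
\begin{gather*}
F_1(w)=\frac1M\sum_{i=1}^{M}\kappa(w,A_i)f(A_i),\qquad
F_2(w)=\frac1M\sum_{i=M+1}^{2M}\kappa(w,A_i)f(A_i),\\
G(w)=2rF_1(w)+\rho F_1(w)F_2(w).
\end{gather*}
Let $g_t(w)$ be $G(w)$ clipped to $[-B,B]$.

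\section{Main Results}

We state the upper and lower bounds for low-rank advice first. Sparse regression then follows by a covering argument.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:bounded} and~\ref{as:adv} hold, let $0<\delta<1$, and put $L=\log(3N/\delta)$. There is a choice of $\eta$ and $\rho$, depending only on $(d,m,T,L)$, for which Algorithm~1 satisfies, with probability at least $1-\delta$,
\[
R_T\le C\log^4(dT)\,\Phi_{d,m}(T,L)\le C\log^4(dT)\left(\frac{d^2}{m^3}+\Big(\frac dm\Big)^{3/2}\right)\log\frac{3N}{\delta}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $N\ge d^2$. For every learner that makes at most $m$ queries per round, there is a fixed sequence satisfying Assumption~\ref{as:bounded} on which
\[
\E R_T\ge\frac{c}{\log d}\,\Phi_{d,m}(T,\log N).
\]
\end{theorem}

Algorithm~1 always has $R_T\le4T$. Taking $\delta=1/T$ and using \eqref{eq:scale}, we see that the two theorems determine the minimax regret within a factor $O(\log^5(dT)\log d)$. The lower bound places no restriction on how the learner computes its prediction from what it has seen.

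In \emph{sparse regression}, the learner selects a set $S_t$ of at most $b$ coordinates, sees $x_t$ on $S_t$, predicts, and sees $y_t\in[-1,1]$. The comparators are the vectors $w$ with at most $k$ nonzero entries. We treat both standard normalizations:
\[
\text{Euclidean \cite{fkk}: }\ \|x_t\|_2\le1,\ \|w\|_2\le1;\qquad
\text{box \cite{kklp,li}: }\ \|x_t\|_\infty\le1,\ \|w\|_1\le1 .
\]
The table compares bounds for fixed $k\ge2$, $b\ge2k$ and $T\ge d^3/b^2$. Logarithms and conditioning constants are omitted. The two middle rows are achieved in polynomial time.

\begin{center}\small
\begin{tabular}{llll}
\hline
Result & Data & Guarantee & Regret\\
\hline
Foster et al.\ \cite{fkk} & arbitrary & expectation & $(d/b)^2\sqrt T$\\
Kale et al.\ \cite{kklp} & realizable, restricted isometry & high probability & $(d/b)^3$\\
Li et al.\ \cite{li} & realizable, compatibility & high probability & $(d/b)^2$\\
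Corollary~\ref{cor:sparse} & arbitrary & high probability; optimal & $d^2/b^3+(d/b)^{3/2}$\\
\hline
\end{tabular}
\end{center}

\begin{corollary}[Sparse regression]\label{cor:sparse}
Let $k\ge2$ and $2k\le b\le d$. In either normalization, under Assumption~\ref{as:adv}, there is a learner whose regret is at most
\[
Ck^4\log^4(dT)\log(dT/\delta)\,\Phi_{d,b}(T,1)
\]
with probability at least $1-\delta$. The minimax regret is at least $c\,\Phi_{d,b}(T,1)$. This lower bound holds for every $T$ in the box normalization, and for $T\ge d^3/b^2$ in the Euclidean one. In particular, for $T\ge d^3/b^2$ the minimax regret lies between $c\,\Psi_{d,b}$ and $Ck^4\log^5(dT)\,\Psi_{d,b}$ in both normalizations.
\end{corollary}

\begin{proof}
For each set of $k$ coordinates, take a $(1/T)$-net of the comparator ball on those coordinates, in the comparator norm, with at most $(3T)^k$ points. Let $\cW$ be the union of these nets, so that $N\le(3dT)^k$. The loss is $4$-Lipschitz in that norm. Restricting the comparator to $\cW$ therefore changes the regret by at most $4$.

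Run Algorithm~1 with $\phi_t(w)=w$ and $m=\lfloor b/k\rfloor\ge\max\{2,b/(2k)\}$. Its queries involve at most $b$ features. Here $L\le Ck\log(dT/\delta)$, and \eqref{eq:scale} gives $\Phi_{d,m}(T,L)\le8k^3L\,\Phi_{d,b}(T,1)$. Since $\Phi_{d,b}(T,1)\ge1$, Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:pair} below. In the box case take $H=T$. In the Euclidean case take $H=\lfloor T/d\rfloor\ge(d/b)^2/2$, so that $\Phi_{d,b}(H,1)\ge\Psi_{d,b}/4\ge\Phi_{d,b}(T,1)/4$. Fill any remaining rounds with $x_t=0$ and $y_t=0$.
\end{proof}

\subsection{Detailed Proofs}

The first lemma bounds the realized regret by predictable quantities. As in \cite{ye}, the variance terms stay inside the sum, where the curvature can cancel them.

\begin{lemma}\label{lem:master}
Suppose $0<\eta\le1/4$, $|\eta g_t(w)|\le1/2$ and $|\hat y_t|\le1$ for all $t$ and $w$. Define
\[
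\Delta_t=\max_w\big\{\E_th_t-\ell_t(w)+\E_tg_t(w)\big\}-\E_t\ip{p_t}{g_t}.
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
R_T\le\frac{3L}{\eta}+\sum_{t=1}^T\Big(\Delta_t+2\eta\,\E_t\ip{p_t}{g_t^2}+\eta\Var_t(h_t)\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:mart} three times. First take $Y_t=1+\eta g_t(w)$, with failure probability $\delta/(3N)$ for each $w$. Simultaneously for all $w$,
\begin{equation}\label{eq:m1}
\sum_t\log(1+\eta g_t(w))\le\eta\sum_t\E_tg_t(w)+L .
\end{equation}
Next take $Y_t=Z_t$, with failure probability $\delta/3$. Since $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$,
\begin{equation}\label{eq:m2}
\sum_t\log Z_t\le\sum_t\Big(-\eta\,\E_t\ip{p_t}{g_t}+2\eta^2\E_t\ip{p_t}{g_t^2}\Big)+\log\frac3\delta .
\end{equation}
Finally take $Y_t=\exp(\eta(h_t-\E_th_t))$, with failure probability $\delta/3$. Since $h_t\in[0,4]$ and $e^u\le1+u+u^2$ for $|u|\le1$,
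\begin{equation}\label{eq:m3}
\eta\sum_t(h_t-\E_th_t)\le\eta^2\sum_t\Var_t(h_t)+\log\frac3\delta .
\end{equation}
By \eqref{eq:update}, the inequality $p_{T+1}(w)\le1$ reads
\[
0\le\log N+\sum_t\log(1+\eta g_t(w))+\sum_t\log Z_t .
\]
Substitute \eqref{eq:m1} and \eqref{eq:m2}, add \eqref{eq:m3}, and divide by $\eta$. The logarithmic terms total at most $3L/\eta$. Adding $\sum_t(\E_th_t-\ell_t(w))$ to both sides bounds $\sum_t(h_t-\ell_t(w))$ by the right side of \eqref{eq:master}, for all $w$ at once.
\end{proof}

Under both rules, $|\hat y_t|\le1$, $\E_t\hat y_t=\bar z_t$ and $\Var_t(\hat y_t)\le V_t$. The square loss is $4$-Lipschitz on $[-1,1]$, so
\begin{equation}\label{eq:varh}
\Var_t(h_t)\le16V_t .
\end{equation}
We now bound the other terms of \eqref{eq:master}, starting with the two-query rule.

\begin{lemma}\label{lem:two}
The two-query rule with $\eta=1/(576\Lambda)$ satisfies $R_T\le1728\Lambda L+1$ with probability at least $1-\delta$.
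\end{lemma}

\begin{proof}
Given $I$, the function $f=\ell_t-\ell_t(I)$ is a polynomial of degree at most two in $\phi_t(w)$, and $\|f\|_\infty\le4$. Lemma~\ref{lem:design} gives $|g_t|\le8\Lambda$ and $\E_tg_t(w)=\ell_t(w)-\ip{p_t}{\ell_t}$. In particular, Lemma~\ref{lem:master} applies and $\E_t\ip{p_t}{g_t}=0$.

On tails, the expected loss is $\ip{p_t}{\ell_t}=(\bar z_t-y_t)^2+V_t$. On heads, it is $(\bar z_t-y_t)^2+V_t/2$. Thus $\E_th_t=\ip{p_t}{\ell_t}-V_t/4$, and $\Delta_t=-V_t/4$.

By the Lipschitz bound, $\E_t\ip{p_t}{f^2}\le16\,\E_t\ip{p_t}{(z_t-z_t(I))^2}=32V_t$. Lemma~\ref{lem:design}(iii) then gives
\[
\E_t\ip{p_t}{g_t^2}\le2\Lambda(32V_t+16/T).
\]
By \eqref{eq:varh}, the summand in \eqref{eq:master} is at most
\[
\big(-\tfrac14+\eta(128\Lambda+16)\big)V_t+64\eta\Lambda/T\le1/T.\qedhere
\]
\end{proof}

For the batch rule, the parameter $\rho$ controls both the curvature gained and the variance paid.

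\begin{lemma}\label{lem:batch}
Let $\rho\in[0,1]$ and $0<\eta\le1/(2B)$. With probability at least $1-\delta$, the batch rule satisfies
\begin{equation}\label{eq:batch}
R_T\le\frac{3L}{\eta}+10+\Big(\frac2M-\rho+144\,\eta\,(s+\rho^2s^2)\Big)\sum_{t=1}^TV_t .
\end{equation}
\end{lemma}

\begin{proof}
Fix a round. Let $\E'$ denote expectation given $\cF_{t-1}$ and $I_1,\dots,I_M$. Under this conditioning, $r$ and $f$ are fixed, $|r|\le2$, $\|f\|_\infty\le2$, and $f$ is affine in $\phi_t(w)$. The functions $F_1$ and $F_2$ are independent, and each has mean $f$.

\emph{Mean.} Since $\ell_t-h_t=2rf+f^2$ and $\rho\le1$,
\[
\E'G(w)=2rf(w)+\rho f(w)^2\le\ell_t(w)-h_t .
\]
We have $\ip{p_t}f=\bar z_t-\hat y_t$ and $\ip{p_t}{f^2}=V_t+(\bar z_t-\hat y_t)^2$. As $\Var_t(\hat y_t)=V_t/M$, it follows that
\[
\E_t\big[r\ip{p_t}f\big]=-V_t/M,\qquad \E_t\ip{p_t}{f^2}=(1+1/M)V_t .
\]
Therefore
\begin{equation}\label{eq:mean}
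\E_th_t-\ell_t(w)+\E_tG(w)\le0,\qquad \E_t\ip{p_t}G\ge(\rho-2/M)V_t .
\end{equation}

\emph{Clipping.} Fix $w$ and put $u=\Lambda\lambda/M$. By Lemma~\ref{lem:design}(ii), each term $\kappa(w,A_i)f(A_i)$ has absolute value at most $2\Lambda$ and variance at most $4\Lambda$. Since $\Lambda\ge8$, it differs from its mean by at most $3\Lambda$. By Lemma~\ref{lem:bern}, outside an event of probability $4e^{-\lambda}$, both $j=1$ and $j=2$ satisfy
\[
|F_j(w)|\le2+\sqrt{8u}+2u\le4+3u\le4s .
\]
In that case $|G(w)|\le16s+16\rho s^2=B$, so no clipping occurs. In all cases, $|G(w)|\le8\Lambda+4\Lambda^2\le5\Lambda^2$. Hence
\[
\E_t|g_t(w)-G(w)|\le20\Lambda^2e^{-\lambda}=1/T .
\]
Together with \eqref{eq:mean}, this gives $\Delta_t\le(2/M-\rho)V_t+2/T$.

\emph{Second moment.} Parts (ii) and (iii) of Lemma~\ref{lem:design} give
\begin{align*}
\E'F_2(w)^2&\le4+4\Lambda/M\le4s\quad\text{for every }w,\\
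\E'\ip{p_t}{F_1^2}&\le\ip{p_t}{f^2}+\frac\Lambda M\Big(\ip{p_t}{f^2}+\frac4T\Big)\le s\Big(\ip{p_t}{f^2}+\frac4T\Big).
\end{align*}
Also $g_t^2\le G^2\le F_1^2(32+2\rho^2F_2^2)$. By the independence of $F_1$ and $F_2$,
\[
\E_t\ip{p_t}{g_t^2}\le(32+8\rho^2s)\,s\,(2V_t+4/T)\le(s+\rho^2s^2)(64V_t+128/T).
\]

Insert these bounds and \eqref{eq:varh} into \eqref{eq:master}. Since $s\ge1$, the coefficient of $V_t$ is at most the one in \eqref{eq:batch}. The remaining terms sum to at most $2+256\eta(s+\rho^2s^2)\le2+16\eta B\le10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $n=d/m\ge1$. Since $R_T\le4T$, it suffices to bound $R_T$ by $C\log^4(dT)(\sqrt{nL\tau}+\tau/m)$.

Suppose $m<12$, and take $\eta$ as in Lemma~\ref{lem:two}. If $\tau=T$, then $R_T\le4T\le48\tau/m$. Otherwise $\tau/m\ge d^2L/12^3$, and Lemma~\ref{lem:two} gives the claim because $\Lambda\le Cd^2\log T$.

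Now suppose $m\ge12$. Then $M\ge\max\{4,m/4\}$ and $s\le Cn\log^2(dT)$.

\emph{Short horizons: $T\le n^2L$.} Here $\tau=T$. Take $\rho=0$ and $\eta=\min\{1/(32s),\sqrt{L/(sT)}\}$. If $T\le nL$, then $R_T\le4T\le4\sqrt{nLT}$. If $T>nL$, then \eqref{eq:batch} and $V_t\le1$ give
\[
R_T\le96sL+147\sqrt{sLT}+2T/M+10\le C\log^2(dT)\big(\sqrt{nLT}+T/m\big).
\]

\emph{Long horizons: $T>n^2L$.} Take
\[
\rho=\max\{4/M,\ s^{-1/2}\}\le1,\qquad \eta=\frac1{576\rho s^2}.
\]
Since $\rho s\ge1$, we have $B\le32\rho s^2$, so $\eta\le1/(2B)$. Since $\rho^2s\ge1$, we have $144\eta(s+\rho^2s^2)\le\rho/2$. Also $2/M\le\rho/2$. The coefficient of $\sum_tV_t$ in \eqref{eq:batch} is thus nonpositive, and
\[
R_T\le1728\big(4s^2/M+s^{3/2}\big)L+10\le C\log^4(dT)\big(n^2/m+n^{3/2}\big)L .
\]
As $\tau=n^2L$, the factor $(n^2/m+n^{3/2})L$ equals $\tau/m+\sqrt{nL\tau}$.
\end{proof}

Both lower bounds come from the next lemma, which is proved in Appendix~\ref{app:pair}. Set $(\theta,\alpha)=(1,1)$ in the box normalization and $(\theta,\alpha)=(1/d,1/\sqrt2)$ in the Euclidean one. The class
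\[
\cW_0=\{(e_i+e_j)/(2\alpha):i<j\}\cup\{e_1,-e_1\}
\]
has at most $d^2$ elements. Each is $2$-sparse and has unit comparator norm.

\begin{lemma}[Hidden pair]\label{lem:pair}
Let $2\le b\le d$, and let $H\ge1$ be an integer. In either normalization there is a random sequence of $H/\theta$ examples, drawn independently of the learner, on which every learner reading at most $b$ features per round has expected regret at least $c\,\Phi_{d,b}(H,1)$ against $\cW_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the box normalization, and put
\[
P=\min\Big\{T,\Big\lfloor\frac{\log N}{2\log d}\Big\rfloor\Big\}\ge1,\qquad H=\lfloor T/P\rfloor\ge\frac{T}{2P}.
\]
The experts are the tuples in $\cW_0^P$, repeated as needed to obtain $N$ experts. Play $P$ phases of length $H$, followed by zero examples. In phase $j$, let $\phi_t(w)$ be the $j$th entry of $w$, and use an independent copy of the sequence of Lemma~\ref{lem:pair} with $b=\min\{2m,d\}$.

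Any $m$ queries can be answered by reading $b$ features. Earlier phases supply only independent randomness. The best tuple is best in each phase separately. By Lemma~\ref{lem:pair} and \eqref{eq:scale},
\[
\E R_T\ge cP\,\Phi_{d,b}(H,1)\ge\frac c{16}P\,\Phi_{d,m}(T/P,1)=\frac c{16}\Phi_{d,m}(T,P).
\]
If $P=T$, then $\Phi_{d,m}(T,P)=T\ge\Phi_{d,m}(T,\log N)$. Otherwise $P\ge\log N/(4\log d)$, and \eqref{eq:scale} gives $\Phi_{d,m}(T,P)\ge\Phi_{d,m}(T,\log N)/(4\log d)$. Some fixed sequence attains at least the average regret.
\end{proof}

\section{Conclusion}

For $m\ge2$ and $N\ge d^2$, the minimax regret of prediction with low-rank advice is $\Phi_{d,m}(T,\log N)$, up to powers of $\log(dT)$. Linearizing the loss is optimal until time $(d/m)^2\log N$. Beyond that time, estimating a fraction of the curvature is enough to cancel all sampling errors. For sparse regression with fixed $k\ge2$ and $b\ge2k$, the resulting cost of limited observation is $d^2/b^3+(d/b)^{3/2}$.

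We have not determined the exact logarithmic factors. In sparse regression, our bounds also differ by a factor of up to $k^4$. Our learner uses each block of $k$ features only through one linear combination, which is a natural place to look for an improvement.

\appendix

\section{Useful Lemmas}

\begin{lemma}\label{lem:mart}
Let $Y_t$ be positive, bounded and $\cF_t$-measurable. With probability at least $1-\delta$,
\[
\sum_{t=1}^T\log Y_t\le\sum_{t=1}^T(\E_tY_t-1)+\log(1/\delta).
\]
\end{lemma}

\begin{proof}
The product $\prod_tY_t/\E_tY_t$ has mean one. Apply Markov's inequality and $\log u\le u-1$.
\end{proof}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $X_1,\dots,X_M$ be i.i.d., with variance at most $v$ and $|X_i-\E X_i|\le a$. For $\lambda>0$, with probability at least $1-2e^{-\lambda}$, their average is within $\sqrt{2v\lambda/M}+2a\lambda/(3M)$ of $\E X_1$.
\end{lemma}

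\begin{lemma}[Kiefer and Wolfowitz \cite{kw}]\label{lem:kw}
Let $(v_w)_{w\in U}$ be a finite nonempty family in $\R^D$. There is a distribution $\nu$ on $U$ such that, for $\Sigma=\sum_a\nu(a)v_av_a^\top$, every $v_w$ lies in the range of $\Sigma$ and satisfies $v_w^\top\Sigma^+v_w\le D$. Here $\Sigma^+$ is the pseudoinverse.
\end{lemma}

\begin{lemma}\label{lem:signs}
(a) If two random signs have means $\mu$ and $\mu'\in(-1,1)$, the divergence $\mathrm{KL}$ of the first law from the second is at most $(\mu-\mu')^2/(1-\mu'^2)$.

(b) Let $y$ be a uniform sign. Let $\sigma=(\sigma_u)_u$ be signs that are independent given $y$, with $\E[\sigma_u\mid y]=\varepsilon_uy$. Then $\E\big[(\E[y\mid\sigma])^2\big]\le2\sum_u\varepsilon_u^2$.
\end{lemma}

\begin{proof}
Part (a) is the inequality $\mathrm{KL}\le\chi^2$. For (b), Pinsker's inequality bounds the left side by twice the mutual information of $y$ and $\sigma$. That information is at most the expected divergence of the law of $\sigma$ given $y$ from the uniform law. By (a), this is at most $\sum_u\varepsilon_u^2$.
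\end{proof}

\section{Proofs Related to the Query Design}\label{app:design}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Choose $v_w\in\R^D$ such that every $f\in\cE$ is a linear function of $v_w$. For a distribution $\nu$ on $\cW$, put $\Sigma_\nu=\sum_a\nu(a)v_av_a^\top$ and $K_\nu(w,a)=v_w^\top\Sigma_\nu^+v_a$. Then
\begin{equation}\label{eq:K}
\sum_a\nu(a)K_\nu(w,a)^2=K_\nu(w,w),\qquad \sum_a\nu(a)K_\nu(a,a)\le D,
\end{equation}
and $K_\nu(w,a)^2\le K_\nu(w,w)K_\nu(a,a)$. If $v_w$ lies in the range of $\Sigma_\nu$, then also
\begin{equation}\label{eq:repro}
\sum_a\nu(a)K_\nu(w,a)f(a)=f(w)\qquad\text{for all }f\in\cE .
\end{equation}

\emph{Layers.} Put $J=\lceil\log_2T\rceil$ and $U_0=\cW$. For $j<J$, define
\[
\nu_j=p(\,\cdot\mid U_j),\qquad K_j=K_{\nu_j},\qquad U_{j+1}=\{w\in U_j:K_j(w,w)>2D\}.
\]
Let $\nu_J$ be the distribution that Lemma~\ref{lem:kw} gives on $U_J$, and put $K_J=K_{\nu_J}$. If some $U_j$ is empty, omit that index and all later ones. Markov's inequality and \eqref{eq:K} give $p(U_{j+1})\le p(U_j)/2$. Hence $p(U_J)\le1/T$.

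Let $j(w)$ be the largest $j\le J$ with $w\in U_j$. For $j=j(w)$ we have $K_j(w,w)\le2D$, and $v_w$ lies in the range of $\Sigma_{\nu_j}$. When $j<J$, the range property holds because $p$ has full support.

\emph{The design.} Define
\begin{gather*}
\omega(a)=\sum_{j}\nu_j(a)\big(D+K_j(a,a)\big)>0,\qquad \Omega=\sum_a\omega(a)\le2D(J+1)=\Lambda/2,\\
q(a)=\frac{\omega(a)}{\Omega},\qquad \gamma(w,a)=\nu_{j(w)}(a)K_{j(w)}(w,a),\qquad \kappa(w,a)=\frac{\gamma(w,a)}{q(a)} .
\end{gather*}
Property (i) is then \eqref{eq:repro}.

\emph{Property (ii).} Let $j=j(w)$. We have $|K_j(w,a)|\le\sqrt{2DK_j(a,a)}\le D+K_j(a,a)$. Thus $|\gamma(w,a)|\le\omega(a)$, and $|\kappa(w,a)|\le\Omega$. Since $\omega(a)\ge D\nu_j(a)$,
\[
\E\,\kappa(w,A)^2=\Omega\sum_a\frac{\nu_j(a)^2K_j(w,a)^2}{\omega(a)}\le\frac\Omega DK_j(w,w)\le2\Omega\le\Lambda .
\]

\emph{Property (iii).} Fix $a$. For $j<J$ we have $p(w)=p(U_j)\nu_j(w)$ on $U_j$, and $p(U_j)\nu_j(a)\le p(a)$. By \eqref{eq:K},
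\begin{align*}
\sum_{w\notin U_J}p(w)\gamma(w,a)^2
&\le\sum_{j<J}\nu_j(a)^2p(U_j)\sum_w\nu_j(w)K_j(w,a)^2\\
&\le p(a)\sum_{j<J}\nu_j(a)K_j(a,a)\le p(a)\omega(a).
\end{align*}
Multiply by $f(a)^2/q(a)$ and sum over $a$. This shows that the experts outside $U_J$ contribute at most $\Omega\ip p{f^2}$ to $\E\ip p{\hat f^2}$. By (ii), the experts in $U_J$ contribute at most $p(U_J)\Lambda\|f\|_\infty^2\le\Lambda\|f\|_\infty^2/T$.
\end{proof}

\section{Proofs Related to the Hidden Pair}\label{app:pair}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put $n=d/b$ and $\tau=\min\{H,n^2\}$. Unused rounds are filled with $x=0$ and $y=0$, which cannot lower the regret. By conditioning on its random seed, we may assume that the learner is deterministic.

If $n<4$, then $\Phi_{d,b}(H,1)\le16$. One round with $x=e_1$ and a uniform sign $y$ gives expected regret at least $1$, which suffices.

Assume from now on that $n\ge4$. Put
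\[
H_0=\min\{H,\lfloor n^2/16\rfloor\}\ge\tau/32,\qquad T_0=H_0/\theta .
\]
We use parameters $0\le\varepsilon_0\le\varepsilon\le1/16$ satisfying
\begin{equation}\label{eq:eps}
b\varepsilon_0^2\le\varepsilon/16,\qquad H_0(\varepsilon-\varepsilon_0)^2\le n/1024 .
\end{equation}

\emph{Step 1: the examples.} Draw a pair $i<j$ uniformly. Then draw $T_0$ independent examples from the following law $\sP_{ij}$.
\begin{itemize}
\item The label $y$ is a uniform sign.
\item Given $y$, the signs $\sigma_u$ with $u\notin\{i,j\}$ are independent with mean $\varepsilon_0y$.
\item An independent coin decides the pair. With probability $\varepsilon$, $(\sigma_i,\sigma_j)=(y,y)$. Otherwise $(\sigma_i,\sigma_j)=(\zeta,-\zeta)$ for a fresh uniform sign $\zeta$.
\item An active set $U$ is drawn independently. In the box case, $U=[d]$. In the Euclidean case, draw $v$ uniformly from $[d]$. Let $U=\{i,j\}$ if $v=i$, let $U=\emptyset$ if $v=j$, and let $U=\{v\}$ otherwise.
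\item The features are $x_u=\alpha\sigma_u\mathbf 1\{u\in U\}$.
\end{itemize}
The normalization holds, and each feature is active with probability $\theta$. The comparator $(e_i+e_j)/(2\alpha)$ predicts $y$ with probability $\theta\varepsilon$ and predicts $0$ otherwise. Its expected loss per round is $1-\theta\varepsilon$.

\emph{Step 2: the loss of the learner.} Condition on the pair and the past, which fixes the set $S$ read in the current round. The learner's expected loss is at least $1-\Gamma$, where $\Gamma=\E[(\E[y\mid x_S])^2]$. Revealing more variables can only increase $\Gamma$.

If $S$ does not contain both $i$ and $j$, reveal $U$. Lemma~\ref{lem:signs}(b) and \eqref{eq:eps} give
\[
\Gamma\le2\theta(b\varepsilon_0^2+\varepsilon^2)\le\theta\varepsilon/4 .
\]
If $S$ contains both, reveal $U$ and the coin. With probability $\theta\varepsilon$, the pair is active and equals $(y,y)$. In every other case, $(x_i,x_j)$ is independent of the label and the other features. Hence $\Gamma\le\theta\varepsilon+2\theta b\varepsilon_0^2\le\theta\varepsilon+\theta\varepsilon/4$.

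Let $\mathcal R_t$ be the event $\{i,j\}\subseteq S_t$. Given the pair, the expected excess loss over the comparator in round $t$ is therefore at least
\begin{equation}\label{eq:round}
\theta\varepsilon\big(3/4-\sP_{ij}(\mathcal R_t)\big).
\end{equation}

\emph{Step 3: the pair is rarely read.} We introduce two auxiliary laws. Under $\sQ_{ij}$, all signs are independent given $y$, with mean $\varepsilon y$ at $i,j$ and mean $\varepsilon_0y$ elsewhere. The active set is $[d]$ in the box case and a uniform singleton in the Euclidean case. The law $\sQ_0$ is the same, with mean $\varepsilon_0y$ at every coordinate. It does not depend on the pair. We use the same symbols for the induced laws of the learner's observations over $T_0$ rounds.

Let $\mathcal B$ be the event that, in some round, both $i$ and $j$ are read and $(x_i,x_j)\ne0$. If $S$ does not contain the pair, then $(x_S,y)$ has the same law under $\sP_{ij}$ and $\sQ_{ij}$. If $S$ contains the pair, then every outcome with $x_i=x_j=0$ is at least as likely under $\sP_{ij}$ as under $\sQ_{ij}$. Indeed, there is no such outcome in the box case. In the Euclidean case, the only difference is additional mass on $x_S=0$.

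Multiplying over rounds, every observation sequence outside $\mathcal B$ is at least as likely under $\sP_{ij}$ as under $\sQ_{ij}$. Consequently,
\begin{equation}\label{eq:three}
\sP_{ij}(\mathcal R_t)\le\sQ_{ij}(\mathcal R_t\cup\mathcal B)\le\sQ_0(\mathcal R_t)+\sQ_0(\mathcal B)+\mathrm{TV}(\sQ_0,\sQ_{ij}).
\end{equation}

We average the three terms over the pair. A set of at most $b$ coordinates contains at most a fraction $1/n^2$ of the pairs. The first term thus averages at most $1/n^2\le1/16$. In each round, $(x_i,x_j)\ne0$ with probability at most $2\theta$, independently of $S_t$. The second term thus averages at most $2\theta T_0/n^2\le1/8$.

For the third term, the chain rule and Lemma~\ref{lem:signs}(a) give
\[
\mathrm{KL}(\sQ_0\,\|\,\sQ_{ij})\le2\theta(\varepsilon-\varepsilon_0)^2\sum_{t\le T_0}\E_{\sQ_0}|S_t\cap\{i,j\}| .
\]
By \eqref{eq:eps}, this averages at most $4H_0(\varepsilon-\varepsilon_0)^2/n\le1/256$. The inequalities of Pinsker and Jensen bound the average total variation by $1/16$.

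So \eqref{eq:three} averages at most $1/4$. Summing \eqref{eq:round} over the $T_0$ rounds shows that the expected regret is at least $H_0\varepsilon/2$.

\emph{Step 4: two choices of parameters.} Both of the following choices satisfy \eqref{eq:eps}.
\begin{itemize}
\item Taking $\varepsilon_0=\varepsilon=1/(16b)$ gives regret at least $H_0/(32b)$.
\item Taking $\varepsilon_0=0$ and $\varepsilon=\frac1{32}\min\{1,\sqrt{n/H_0}\}$ gives regret at least $\frac1{64}\min\{H_0,\sqrt{nH_0}\}$.
\end{itemize}
Since $H_0\ge\tau/32$, the better choice gives at least $c\big(\tau/b+\min\{\tau,\sqrt{n\tau}\}\big)$. If $\tau\ge n$, the minimum equals $\sqrt{n\tau}$. If $\tau<n$, then $\tau=H$ and the minimum equals $H$. In both cases the regret is at least $c\,\Phi_{d,b}(H,1)$.
\end{proof}

\end{document}
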